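# Explicit Runge-Kutta methods with positive weights in polynomial optimal control and the fourth-order barrier

Claude

*Autonomous unpublished manuscript*

**Summary.** We find the highest order that an explicit Runge-Kutta discretization with positive weights can reach on unconstrained, coercive, control-affine problems with polynomial data and a quadratic control cost. Every order is reached when the drift is at most quadratic, the state cost is at most cubic, and the control matrix is constant. On a class that contains the linear-quadratic problems and allows a higher degree in any one of these three places, the highest order is four. For time-invariant linear-quadratic problems, order $p$ is reached with $p$ stages.

*Mathematics Subject Classification:* 49M25, 65L06

## 1. Introduction

We ask whether an explicit Runge-Kutta discretization of a control problem, with one free control at each stage, can converge faster than $h^4$. Hager [7] proved error estimates of orders up to four for schemes whose weights $b_i$ are positive. He also showed [7, Prop. 6.1] that four explicit stages give order four, although the order conditions then outnumber the coefficients. Positivity appears to rule out any improvement, since an explicit scheme with positive weights has order at most four even for general differential equations (see Kraaijevanger [11]).

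We show that this barrier is absent from a large class of nonlinear control problems, and we locate the degrees at which it sets in. For quadratic drift, cubic state cost, and a control that enters additively with quadratic cost, there are explicit schemes with positive weights of every order. Torque control of the Euler rigid body equations is of this type, as is distributed control of Galerkin models of the Burgers and Navier-Stokes equations. A quartic state cost, a cubic drift, or a bilinear control term each restores the barrier, even if the other data are linear-quadratic.

We also determine how far Hager's result on the number of stages extends. For linear-quadratic problems, $p$ stages give order $p$ for every $p$, and with more stages the stability polynomial can be prescribed. For the nonlinear class above, $p$ stages give order $p$ exactly when $p\le5$.

The constructions replace the abscissa of each stage by a linear functional on polynomials. When the minimized Hamiltonian is cubic, only moments of degree at most three of these functionals enter the order conditions, and such moments can be matched with positive weights. The barrier comes from a sum of squares, which involves fourth moments.

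Order conditions beyond those of [7] were obtained by Bonnans and Laurent-Varin [2], using oriented trees as in Murua [12]; see also [13]. Flaig [5] verified them for implicit schemes up to order six. The explicit discretizations known to us in this setting have order at most four. They include those used for linear-quadratic problems by Xie and Gang [14] and the stabilized schemes of orders one and two of Almuslimani and Vilmart [1]. For differential equations without control, positive weights are compatible with any order in the linear autonomous case [6], and Iserles, Ramaswami and Sofroniou [10] exploited the smaller number of order conditions in the quadratic case. Those results do not treat the costate, whose discretization in a control problem is dictated by the same coefficients and involves division by the weights.

Section 2 states the results, and Section 3 gives a sufficient condition for order $p$. Sections 4 and 5 construct schemes that satisfy this condition. Section 6 proves the lower bounds, and Section 7 exhibits schemes with five and six stages.

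## 2. The problem classes and their discretization

We study problems of the form

$$
\begin{aligned}
&\text{minimize}\quad C(x(1))+\int_0^1L(x,u)\,dt,\qquad L(x,u)=\ell(x)+u^{\mathsf T}Sx+\tfrac12|u|^2,\\
&\text{subject to}\quad x'=F(x)+G(x)u,\qquad x(0)=a.
\end{aligned}\tag{1}
$$

The state and the control have any finite dimensions, the control is unconstrained, $S$ is a constant matrix, and $C$ is smooth. For integers $\alpha\ge2$, $\beta\ge1$, $\gamma\ge0$, let $\mathcal P(\alpha,\beta,\gamma)$ be the class of problems (1) in which $\ell$, $F$, $G$ are polynomials of degrees at most $\alpha$, $\beta$, $\gamma$. The smallest class, $\mathcal P(2,1,0)$, is the linear-quadratic one. It contains the test problems (65) and (68) of [7].

The Hamiltonian $H=L+\psi^{\mathsf T}(F+Gu)$ is minimized by $u(x,\psi)=-Sx-G(x)^{\mathsf T}\psi$, with minimum

$$
\mathcal H(x,\psi)=\ell(x)+\psi^{\mathsf T}F(x)-\tfrac12|Sx+G(x)^{\mathsf T}\psi|^2 .
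$$

A local solution $(x^*,u^*)$ and its costate $\psi^*$ satisfy $u^*=u(x^*,\psi^*)$ and

$$
x'=\nabla_\psi\mathcal H,\qquad \psi'=-\nabla_x\mathcal H, \tag{2}
$$

with $x(0)=a$ and $\psi(1)=\nabla C(x(1))$. In particular, they are smooth. We use the second-order condition of [7], in which all derivatives are evaluated along this solution.

**Coercivity.** *There is $\kappa>0$ such that*

$$
x(1)^{\mathsf T}\nabla^2C\,x(1)+\int_0^1\left(x^{\mathsf T}H_{xx}x+2x^{\mathsf T}H_{xu}u+|u|^2\right)dt\ \ge\ \kappa\|u\|_{L^2}^2
$$

*for all solutions $(x,u)$ of the linearized state equation with $x(0)=0$.*

The left side is the second derivative of the cost as a function of the control.

Let $h=1/N$ and $t_k=kh$. An $s$-stage scheme with matrix $A=(a_{ij})$ and weights $b_i>0$ gives the discrete problem

$$
\begin{aligned}
\text{minimize}\quad &C(x_N)+h\sum_{k=0}^{N-1}\sum_{i=1}^s b_iL(y_{ki},u_{ki})\\
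\text{subject to}\quad &x_{k+1}=x_k+h\sum_ib_i\big(F(y_{ki})+G(y_{ki})u_{ki}\big),\qquad x_0=a,\\
&y_{ki}=x_k+h\sum_ja_{ij}\big(F(y_{kj})+G(y_{kj})u_{kj}\big).
\end{aligned}\tag{3}
$$

This is the discretization of [7], with the running cost treated as an extra state. The scheme is *explicit* if $A$ is strictly lower triangular.

We give $\mathbf R^s$ the inner product $\langle v,w\rangle=\sum b_iv_iw_i$ and the associated norm $\|\cdot\|$. The adjoint $A^*$ has entries $b_ja_{ji}/b_i$. Products of vectors are taken componentwise, $\mathbf 1=(1,\dots,1)$, and $c=A\mathbf 1$. The stability function is $1+z\langle\mathbf 1,(I-zA)^{-1}\mathbf 1\rangle$.

Put $\Theta_1=(\nabla_\psi\mathcal H,0)$ and $\Theta_2=(0,\nabla_x\mathcal H)$. The first-order conditions for (3), in the transformed form of [7, Sect. 3], involve grid costates $\psi_k$ and stage values $Z_i=(y_{ki},\chi_{ki})$. They read $u_{ki}=u(Z_i)$, $\psi_N=\nabla C(x_N)$, and

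$$
\begin{aligned}
Z_i&=(x_k,\psi_{k+1})+h\sum_jA_{ij}\Theta_1(Z_j)+h\sum_jA^*_{ij}\Theta_2(Z_j),\\
(x_{k+1},\psi_k)&=(x_k,\psi_{k+1})+h\sum_ib_i(\Theta_1+\Theta_2)(Z_i).
\end{aligned}\tag{4}
$$

We say that a scheme has *order $p$ on a class* if the following holds for each problem in the class and each local solution satisfying Coercivity: for all small $h$, problem (3) has a strict local minimizer with

$$
\max_{0\le k\le N}\ |x_k-x^*(t_k)|+|\psi_k-\psi^*(t_k)|+|u(x_k,\psi_k)-u^*(t_k)|=O(h^p).\tag{5}
$$

The constant may depend on the problem and on the scheme.

We use the following facts from [7]. A scheme with $b_i>0$, $\sum b_i=1$ and $\sum b_ic_i=\frac12$ has order 2 on every class, and the stage values of the minimizer are bounded independently of $h$ ([7, Thm. 2.1] and the estimate (54) in its proof). For $p=2,3,4$, there are explicit $p$-stage schemes with positive weights and order $p$ on every class [7, Thm. 2.1 and Sect. 6].

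**Theorem 2.1.** *Let $\alpha\ge2$, $\beta\ge1$, $\gamma\ge0$.*

*(a) If $\alpha\le3$, $\beta\le2$ and $\gamma=0$, then for every $p\ge2$ there is an explicit scheme with positive weights and at most $16p\log_2p$ stages that has order $p$ on $\mathcal P(\alpha,\beta,\gamma)$.*

*(b) In every other case, no explicit scheme with positive weights has order 5 on $\mathcal P(\alpha,\beta,\gamma)$.*

In the next statement, the degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

**Theorem 2.2.** *Let $s\ge p\ge2$, and let $R$ be a real rational function of degree $s$, with only real poles, such that $R(z)=e^z+O(z^{p+1})$. If $s=p$ and $p$ is odd, assume that $R$ is a polynomial. Then $R$ is the stability function of an $s$-stage scheme with positive weights and lower triangular $A$ that has order $p$ on $\mathcal P(2,1,0)$. The scheme is explicit when $R$ is a polynomial.*

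**Theorem 2.3.** *Let $p\ge2$. Among explicit schemes with positive weights, the least number of stages for order $p$ on $\mathcal P(2,1,0)$ is $p$. On $\mathcal P(3,2,0)$ it is $p$ if $p\le5$, and it exceeds $p$ if $p\ge6$.*

*Remark 2.4.* Some problems enter the class $\mathcal P(3,2,0)$ after states are added. For example, the pendulum $\theta''=-\sin\theta+u$ can be written as

$$
\theta'=v,\qquad v'=-\xi+u,\qquad \xi'=\eta v,\qquad \eta'=-\xi v,
$$

with $\xi=\sin\theta$ and $\eta=\cos\theta$. The cost as a function of the control is unchanged, and hence so is Coercivity. Theorem 2.1(a) applies to the discretization of the enlarged system. Polynomial or trigonometric tracking targets can likewise be generated by additional linear states.

## 3. A sufficient condition for order $p$

Let $P_k$ be the space of polynomials in $t$ of degree at most $k$. Define

$$
(Jf)(t)=\int_0^tf,\qquad (J^*f)(t)=\int_t^1f,\qquad f^\sharp(t)=f(1-t).
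$$

Then $J^*$ is the adjoint of $J$ in $L^2(0,1)$, and $(J^*f)^\sharp=J(f^\sharp)$.

**Proposition 3.1.** *Let $d\in\{2,3\}$, $p\ge2$, $q=\lfloor(p-1)/2\rfloor$ and $q'=\lfloor p/2\rfloor$. Suppose that the weights are positive and that there is a linear map $V:P_{q'}\to\mathbf R^s$ with $V1=\mathbf 1$ such that, for $f_j\in P_{q'}$,*

$$
\begin{aligned}
&\text{(B)}& \langle\mathbf 1,Vf_1\cdots Vf_d\rangle&=\textstyle\int_0^1f_1\cdots f_d &&\text{if }\textstyle\sum\deg f_j\le p-1,\\
&\text{(C)}& A(Vf_1\cdots Vf_{d-1})&=VJ(f_1\cdots f_{d-1}) &&\text{if }\textstyle\sum\deg f_j\le q'-1,\\
&\text{(D)}& A^*(Vf_1\cdots Vf_{d-1})&=VJ^*(f_1\cdots f_{d-1}) &&\text{if }\textstyle\sum\deg f_j\le q-1 .
\end{aligned}
$$

*Then the scheme has order $p$ on $\mathcal P(d,d-1,0)$.*

When $(Vf)_i=f(c_i)$, these are Butcher's simplifying assumptions [3]. We do not require $V$ to be multiplicative, and this is what makes room for explicit schemes. The change of root in the proof is the one used in [2] and [12].

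*Proof.* We first compare a single step with the exact flow. Fix $z=(x_k,\psi_{k+1})$ in a bounded set. Consider the solution of (2) on $[t_k,t_{k+1}]$ with $x(t_k)=x_k$ and $\psi(t_{k+1})=\psi_{k+1}$, rescaled to a function $Z$ on $[0,1]$. It satisfies

$$
Z=z+hJ\Theta_1(Z)+hJ^*\Theta_2(Z),\qquad (x(t_{k+1}),\psi(t_k))=z+h\int_0^1(\Theta_1+\Theta_2)(Z).\tag{6}
$$

For small $h$, the contraction principle shows that (4) and (6) each have a unique solution in a fixed large ball, depending smoothly on $(h,z)$.

Expand the output of (4) in powers of $h$ by repeated substitution. The coefficient of $h^r$ is a sum over rooted trees $T$ with $r$ vertices, each edge being labeled $A$ or $A^*$. The term for $T$ is a factor independent of the scheme times

$$
\Phi(T)=\langle\mathbf 1,\phi(T)\rangle,\qquad \phi(T)=\prod_jK_j\phi(T_j).
$$

Here the $T_j$ are the subtrees attached to the root, the $K_j$ are the labels of the connecting edges, and the empty product is $\mathbf 1$. The output of (6) has the same expansion with numbers $\Phi^{\rm ex}(T)$, formed with $J$, $J^*$ and the integral.

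A vertex with $j$ children contributes a $j$-th derivative of $\Theta_1$ or $\Theta_2$. Since $\mathcal H$ has degree at most $d$, only trees in which each vertex has at most $d$ neighbors occur. We claim that

$$
\Phi(T)=\Phi^{\rm ex}(T)\quad\text{if $T$ has $r\le p$ vertices, each with at most $d$ neighbors.}\tag{7}
$$

Moving the root across an edge and switching the label of that edge changes neither side, by the definition of the adjoint. Move the root to a centroid, so that every $T_j$ has at most $r/2$ vertices. At most one $T_j$ has exactly $r/2$. In that case both ends of its connecting edge are centroids, and we take as root the end for which the label is $A$. Now each subtree hanging from an edge labeled $A$ has at most $q'$ vertices, and each one hanging from an edge labeled $A^*$ has at most $q$.

Consider a subtree $T'$ with $n$ vertices hanging from an edge labeled $K$. Induction on $n$, using (C) and (D), shows that $K\phi(T')=Vf$, where $f\in P_n$ is the corresponding expression in $J$ and $J^*$. Missing factors in (C) and (D) are taken to be $V1$. Condition (B) at the root then gives (7). Thus the outputs of (4) and (6) differ by $O(h^{p+1})$, uniformly for bounded $z$.

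We turn to the global error. Conditions (B) and (C) give $\sum b_i=1$ and $\sum b_ic_i=\frac12$. Hence (3) has a strict local minimizer with bounded stage values that satisfies (5) with exponent 2. Let $z_k=(x_k,\psi_k)$, and let $\varphi_t$ be the flow of (2). The trajectory in (6) starts within $O(h^{p+1})$ of $z_k$ and ends within $O(h^{p+1})$ of $z_{k+1}$. Therefore $z_{k+1}=\varphi_h(z_k)+O(h^{p+1})$, and Gronwall's inequality gives

$$
z_k=\varphi_{t_k}(a,\psi_0)+O(h^p).\tag{8}
$$

Define $\Gamma(\eta)=\psi(1)-\nabla C(x(1))$, where $(x(t),\psi(t))=\varphi_t(a,\eta)$. Then $\Gamma(\psi^*(0))=0$, and $\Gamma(\psi_0)=O(h^p)$ by (8).

The matrix $\Gamma'(\psi^*(0))$ is invertible. Indeed, a vector in its kernel gives a solution $(x,\psi)$ of the linearization of (2) with $x(0)=0$ and $\psi(1)=\nabla^2C\,x(1)$. If $u$ is the corresponding linearized control, then

$$
(\psi^{\mathsf T}x)'=-\left(x^{\mathsf T}H_{xx}x+2x^{\mathsf T}H_{xu}u+|u|^2\right).
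$$

Integration shows that the form in Coercivity vanishes. Hence $u=0$, then $x=0$, and then $\psi=0$.

Since $\psi_0\to\psi^*(0)$, the inverse function theorem yields $\psi_0-\psi^*(0)=O(h^p)$. Together with (8), this proves (5). □

*Remark 3.2.* In a tree with at most $d+1$ vertices, no vertex has more than $d$ neighbors. So (7) contains all conditions of [7, Table 1] through order $\min(p,d+1)$. On the general unconstrained problems of [7, Thm. 2.1], the schemes of Theorem 2.1(a) therefore keep order four when $p\ge4$, and those of Theorem 2.2 keep order three when $p\ge3$.

## 4. Linear-quadratic problems

We first realize $R$ by an operator on an abstract space. We then choose an inner product for which (B) and (D) hold, and read off the scheme in an orthogonal basis. Working with $A$ in a basis other than that of the stages is familiar from the $W$-transformation [8, Sect. IV.5].

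*Proof of Theorem 2.2.* The monic denominator of $R(1/\zeta)$ in lowest terms has degree $s$ and real zeros $\sigma_1,\dots,\sigma_s$. These all vanish if $R$ is a polynomial. Put $\omega_k=\prod_{j\le k}(\zeta-\sigma_j)$ and $W=\mathbf R[\zeta]/(\omega_s)$.

For a polynomial $w$, let $m(w)$ be the coefficient of $\zeta^{-1}$ in the expansion of $w(\zeta)R(1/\zeta)$ at infinity. We have $m(w\zeta^k)=0$ for all $k\ge0$ exactly when $\omega_s$ divides $w$. So $m$ is defined on $W$, and the bilinear form $m(vw)$ is nondegenerate. Moreover, $m(\zeta^k)=1/(k+1)!$ for $k<p$.

Let $f\mapsto\hat f\in W$ be the linear map that sends $t^k/k!$ to $\zeta^k$. Then $\widehat{Jf}=\zeta\hat f$. The beta integral gives

$$
m\big(\widehat{g^\sharp}\,\hat f\big)=\int_0^1gf\qquad\text{if }\deg f+\deg g\le p-1.\tag{9}
$$

With $q=\lfloor(p-1)/2\rfloor$, let $W_q$ be the image of $P_q$. Let $\mathcal G$ be the set of inner products on $W$ such that

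$$
\langle\hat g,w\rangle=m\big(\widehat{g^\sharp}\,w\big)\qquad\text{for all }g\in P_q,\ w\in W.\tag{10}
$$

By (9), the prescribed values are symmetric and positive definite on $W_q$. The Gram block of $\zeta^{q+1},\dots,\zeta^{s-1}$ is free, and taking it to be a large multiple of the identity gives an inner product. Thus $\mathcal G$ is a nonempty open subset of an affine space. Each member satisfies $\langle1,w\rangle=m(w)$ and, because $(J^*g)^\sharp=J(g^\sharp)$,

$$
\langle\hat g,\zeta w\rangle=\langle\widehat{J^*g},w\rangle\qquad\text{for }\deg g\le q-1.\tag{11}
$$

Let $I_k=\omega_kW$, a space of dimension $s-k$. For $0\le k<s$, let $n_k\ne0$ be the component of $\omega_k$ orthogonal to $I_{k+1}$. We claim that some member of $\mathcal G$ has $m(n_k)\ne0$ for all $k$. Each $m(n_k)$ is a rational function on $\mathcal G$, so it is enough to show that none of them vanishes identically.

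For $k=s-1$, the vector $n_k=\omega_{s-1}$ spans the ideal $I_{s-1}$, and $m(n_k)\ne0$ by nondegeneracy.

Let $k\le s-2$, fix an inner product in $\mathcal G$, and let $\pi$ be the orthogonal projection of $1$ on $I_{k+1}$. Then $\pi\ne0$, since $m$ does not vanish on $I_{s-1}$. Also $\pi\ne1$, since $I_{k+1}$ is a proper ideal.

Suppose that neither $n_k$ nor $\pi$ lies in $W_q$. Choose a linear functional $l$ that vanishes on $W_q$ and has $l(n_k)l(\pi)\ne0$. Add $\varepsilon\,l(v)l(w)$ to the inner product, which stays in $\mathcal G$ for small $\varepsilon$. The derivative $\dot n$ of $n_k$ at $\varepsilon=0$ lies in $I_{k+1}$ and satisfies $\langle\dot n,w\rangle=-l(n_k)l(w)$ for $w\in I_{k+1}$. Hence

$$
m(\dot n)=\langle1,\dot n\rangle=\langle\pi,\dot n\rangle=-l(n_k)l(\pi)\ne0,
$$

and $m(n_k)$ is not identically zero. We check the supposition in three cases.

* If $k\ge q+1$, then $I_k\cap W_q=\{0\}$, while $n_k$ and $\pi$ are nonzero elements of $I_k$.
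* If $k+q+1<s$, then $I_{k+1}^\perp\cap W_q=\{0\}$. Indeed, by (10) and nondegeneracy, $\hat g\perp I_{k+1}$ means that $\widehat{g^\sharp}\omega_{k+1}=0$ in $W$, and this product has degree less than $s$. Since $n_k$ and $1-\pi$ are nonzero elements of $I_{k+1}^\perp$, and $1\in W_q$, the supposition holds.
* The only remaining case is $s=p=2q+1$ and $k=q$, where $R$ is a polynomial. Here $\pi\in I_{q+1}$ is not in $W_q$. If $n_q\in W_q$, then $n_q=\zeta^q$, and we have $m(n_q)=1/(q+1)!\ne0$ directly.

This proves the claim. Fix such an inner product and put

$$
v_i=\frac{m(n_{i-1})}{\langle n_{i-1},n_{i-1}\rangle}\,n_{i-1},\qquad b_i=\langle v_i,v_i\rangle>0,\qquad 1\le i\le s.
$$

The $v_i$ form an orthogonal basis with sum $1$. Coordinates in this basis identify $W$ isometrically with $\mathbf R^s$, and $1$ with $\mathbf 1$.

Let $A$ be the matrix of multiplication by $\zeta$. The space $I_{i-1}$ is spanned by $v_i,\dots,v_s$, and $(\zeta-\sigma_i)I_{i-1}\subset I_i$. So $A$ is lower triangular with diagonal entries $\sigma_i$. Since $\langle\mathbf 1,A^k\mathbf 1\rangle=m(\zeta^k)$, the stability function is $R$.

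Finally, set $Vf=\hat f$ and $d=2$. Condition (C) is the identity $\widehat{Jf}=\zeta\hat f$, and (D) is (11). Condition (B) follows from (9) and (10), because one of the two factors has degree at most $q$. Proposition 3.1 completes the proof. □

## 5. Quadratic dynamics

To prove Theorem 2.1(a), we set $q=\lfloor p/2\rfloor\ge1$ and verify Proposition 3.1 for $d=3$ and order $2q+1\ge p$.

Call a linear functional $\lambda$ on $P_q$ a *point* if $\lambda(1)=1$. Its *level* is the largest $k$ with $\lambda(t^k)\ne0$. Each stage will be a point, and the corresponding component of $Vf$ will be $\lambda(f)$.

The first lemma supplies the points needed for explicitness. Its dyadic splitting is that of on-line multiplication, due to Fischer and Stockmeyer [4] and van der Hoeven [9].

**Lemma 5.1.** *There is a set $\Lambda_0$ of at most $4q\log_2q+2q-1$ points with the following property. For each $n\le q-1$, the coefficient of $t^n$ in $fg$, as a bilinear form on $P_q$, is a linear combination of the forms $\lambda(f)\lambda(g)$ with $\lambda\in\Lambda_0$ of level at most $n$.*

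*Proof.* By polarization we may take $f=g=\sum f_kt^k$. Include the points $f_0$ and $f_0\pm f_n$ for $1\le n\le q-1$. Their squares produce the terms $f_0^2$ and $f_0f_n$.

For $m\in\{1,2,4,\dots\}$ and $r\ge1$ with $(r+1)m\le q-1$, let $X_{mr}(z)=\sum_{0\le k<m}f_{rm+k}z^k$. Include the points

$$
f_0+X_{mr}(z),\qquad f_0+X_{m1}(z)+X_{mr}(z),\qquad z=1,\dots,2m-1 .
$$

By interpolation in $z$ and the identity

$$
2XY=(f_0+X+Y)^2-(f_0+X)^2-(f_0+Y)^2+f_0^2,
$$

every coefficient of $X_{m1}X_{mr}$ is a combination of squares of included points of level less than $(r+1)m$.

The pairs $(k,l)$ with $m\le\min(k,l)<2m$ are partitioned by the squares $[m,2m)\times[rm,(r+1)m)$ for $r\ge1$ and their mirror images for $r\ge2$. Such a square meets the line $k+l=n$ only if $(r+1)m\le n$. Its contribution to $\sum_{k+l=n}f_kf_l$ is then a coefficient of $X_{m1}X_{mr}$. This proves the stated property. There are at most $\log_2q$ values of $m$, and each contributes fewer than $4q$ points. □

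The second lemma shows that prescribed moments of degree at most three place no restriction on the points that may carry positive weight.

**Lemma 5.2.** *Every set of $n$ points is contained in a set $\Lambda$ of at most $2n+4q+1$ points with weights $w_\lambda>0$ such that*

$$
\sum_{\lambda\in\Lambda}w_\lambda\,\lambda(f_1)\lambda(f_2)\lambda(f_3)=\int_0^1f_1f_2f_3\qquad\text{for all }f_1,f_2,f_3\in P_q.\tag{12}
$$

*Proof.* Let $1,\rho_1,\dots,\rho_q$ be an $L^2$-orthonormal basis of $P_q$. Identify a point with $(\lambda(\rho_1),\dots,\lambda(\rho_q))\in\mathbf R^q$. Then (12) asks for a measure with mass 1, first moments 0, second moment matrix $I$, and third moments $\int\rho_i\rho_j\rho_k$.

The Gauss rule with $2q$ nodes, its nodes regarded as evaluation functionals, is such a measure. Multiply its points in $\mathbf R^q$ by 2 and divide its weights by 8. The first and third moments are unchanged, the mass becomes $\frac18$, and the second moment matrix becomes $\frac12I$.

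For each prescribed point $\xi$, add $\xi$ and $-\xi$, each with weight $\varepsilon>0$. For small $\varepsilon$ the mass is less than $\frac12$, and the missing second moment $\frac12I-2\varepsilon\sum\xi\xi^{\mathsf T}$ is positive definite. Write it as $\sum_{j=1}^q\eta_j\eta_j^{\mathsf T}$, and add the points $\pm\sqrt{2q}\,\eta_j$, each with weight $1/(4q)$. These supply the missing second moment and have total mass $\frac12$.

The symmetric pairs do not affect odd moments. Place the remaining mass at the origin and merge coincident points. □

*Proof of Theorem 2.1(a).* For a point $\lambda$, define $\lambda^\sharp(f)=\lambda(f^\sharp)$. Apply Lemma 5.2 to $\Lambda_0\cup\Lambda_0^\sharp$. The resulting set has

$$
|\Lambda|\le16q\log_2q+12q\le16q\log_2(2q).
$$

Give $\mathbf R^\Lambda$ the inner product with weights $w_\lambda$, and put $Uf=(\lambda(f))_{\lambda\in\Lambda}$.

Let $\deg f+\deg g\le q-1$. If $\lambda$ has level $r$, then $\lambda(J(fg))$ involves only the coefficients of $t^n$ in $fg$ with $n<r$. By Lemma 5.1 there is a matrix $A_0$ such that

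$$
A_0(Uf\,Ug)=UJ(fg),\tag{13}
$$

whose $(\lambda,\mu)$ entry vanishes unless $\mu$ has lower level than $\lambda$. It is strictly lower triangular when $\Lambda$ is listed by increasing level.

Similarly, $\lambda(J^*(fg))=\lambda^\sharp(J(f^\sharp g^\sharp))$ is a combination of the products $\mu(f)\mu(g)$, where $\mu\in\Lambda_0^\sharp$ and $\mu^\sharp$ has lower level than $\lambda^\sharp$. Let $A_1$ be the adjoint of the matrix of these combinations, so that

$$
A_1^*(Uf\,Ug)=UJ^*(fg).\tag{14}
$$

The matrix $A_1$ is strictly lower triangular when $\Lambda$ is listed by decreasing level of $\lambda^\sharp$.

It remains to obtain (13) and (14) from a single explicit scheme. Let $\mathcal Z$ be the span of the products $Uf\,Ug$ with $\deg f+\deg g\le q-1$. Let $\Pi$ be the orthogonal projection on $\mathcal Z$, and let $\Delta=A_0-A_1$. For two such products, (12)–(14) give

$$
\langle Uf\,Ug,A_0(U\tilde f\,U\tilde g)\rangle=\int_0^1fg\,J(\tilde f\tilde g)=\int_0^1J^*(fg)\,\tilde f\tilde g=\langle Uf\,Ug,A_1(U\tilde f\,U\tilde g)\rangle .
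$$

Thus $\Pi\Delta\Pi=0$. Consequently $X=\Delta\Pi-\Pi\Delta$ satisfies $Xz=\Delta z$ and $X^*z=-\Delta^*z$ for $z\in\mathcal Z$.

Take two copies of $\Lambda$ as the stages, and set

$$
A=\begin{pmatrix}A_0&0\\X&A_1\end{pmatrix},\qquad b=\tfrac12(w,w),\qquad Vf=(Uf,Uf).
$$

List the first copy in the order found for $A_0$ and the second in the order found for $A_1$. The scheme is then explicit, its weights are positive, and it has $2|\Lambda|\le16p\log_2p$ stages. For $z\in\mathcal Z$,

$$
A(z,z)=(A_0z,A_0z),\qquad A^*(z,z)=(A_0^*z+X^*z,\,A_1^*z)=(A_1^*z,A_1^*z).
$$

Hence (13), (14) and (12) give (C), (D) and (B). By Proposition 3.1 the scheme has order $p$ on $\mathcal P(3,2,0)$ and on its subclasses. □

## 6. Order barriers

In this section the scheme is explicit and has positive weights. In each test problem the continuous cost equals $\frac12\int|u|^2$ for every control, so $u^*=0$ and Coercivity holds. Each discrete problem has exactly one stationary point. Data that are not mentioned are zero.

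We use the fact that $\psi_0$ is the gradient of the discrete cost with respect to the initial state, the controls being fixed. The same is true of $\psi^*(0)$ and the continuous cost.

The first lemma is Butcher's argument for the necessity of the order conditions [3], with the degree of the test equation recorded.

**Lemma 6.1.** *Suppose that the scheme has order $p$ on $\mathcal P(2,\beta,0)$. Then $\Phi(T)=\Phi^{\rm ex}(T)$ for every rooted tree with at most $p$ vertices, all edges labeled $A$, and at most $\beta$ children at each vertex.*

*Proof.* Let $T$ be a smallest counterexample, with $r$ vertices. Introduce a state $\xi_v$ for each vertex $v$, with $\xi_v(0)=0$ and with $\xi_v'$ equal to the product of the states of its children.

By induction from the leaves, one step adds to $\xi_v$ the sum of $h^{|\tau|}\Phi(\tau)\prod\xi_w$ over the subtrees $\tau$ rooted at $v$. The product is over the vertices outside $\tau$ whose parent is in $\tau$. The exact flow obeys the same formula with $\Phi^{\rm ex}$.

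By minimality, all states other than that of the root are exact, and the root gains the error $h^r(\Phi(T)-\Phi^{\rm ex}(T))$ in each step. Its final error is a nonzero multiple of $h^{r-1}$, contrary to (5). □

In particular, order $p\ge2$ on $\mathcal P(2,1,0)$ implies

$$
\langle\mathbf 1,A^{k-1}\mathbf 1\rangle=1/k!,\qquad 1\le k\le p.\tag{15}
$$

Put $\bar c=\mathbf 1-A^*\mathbf 1$. Suppose that $\xi'=v$, $\xi(0)=0$ is discretized with arbitrary stage vectors $v_k\in\mathbf R^s$, and let $Y_k$ be the stage vectors of $\xi$. Changing the order of summation gives

$$
h\sum_k\langle\mathbf 1,Y_k\rangle=h\sum_k\langle(1-t_k)\mathbf 1-h\bar c,\ v_k\rangle.\tag{16}
$$

**Lemma 6.2.** *If the scheme has order 3 on $\mathcal P(2,1,0)$, then $\bar c=c$.*

*Proof.* Take

$$
\xi_0'=0,\qquad\xi_1'=\xi_0,\qquad\xi_2'=u,\qquad \xi(0)=(\theta,0,0),\qquad L=\xi_0\xi_2+(\xi_1-\xi_0)u+\tfrac12u^2 .
$$

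The continuous cost is $\frac12\int u^2$ for every $\theta$. By (16), the discrete cost is

$$
h\sum_k\left(\theta h\langle c-\bar c,u_k\rangle+\tfrac12\|u_k\|^2\right).
$$

For $\theta=1$ its minimizer is $u_k=-h(c-\bar c)$. The initial costate of $\xi_0$ is therefore $-h^2\|c-\bar c\|^2$, whereas its exact value is zero. □

Define

$$
e=c^2-2Ac .
$$

When (15) holds for $k=2$, there is a first index $i$ with $c_i\ne0$. Explicitness gives $e_i=c_i^2$, so $\|e\|>0$. This vector is also the source of the barrier for differential equations in [11].

*Proof of Theorem 2.1(b).* Suppose that the scheme has order 5 on the class. The class contains $\mathcal P(2,1,0)$, so (15) holds and $\bar c=c$. We exhibit an error equal to a nonzero multiple of $h^4\|e\|^2$.

*Quartic cost, $\alpha\ge4$.* Take

$$
\xi_0'=0,\qquad \xi_1'=\xi_0,\qquad\xi_2'=2\xi_1,\qquad\xi(0)=(\theta,0,0),\qquad \ell=(\xi_1^2-\xi_0\xi_2)^2 .
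$$

Along the exact solution $\ell=0$ for every $\theta$. The grid values of the state are exact, and the stage vectors of $\xi_1$ and $\xi_2$ are $\theta Y_1$ and $\theta Y_2$, where

$$
Y_1=t_k\mathbf 1+hc,\qquad Y_2=t_k^2\mathbf 1+2ht_kc+2h^2Ac,\qquad Y_1^2-Y_2=h^2e.\tag{17}
$$

The optimal discrete cost is $\theta^4h^4\|e\|^2$. For $\theta=1$, the error in the initial costate of $\xi_0$ is $4h^4\|e\|^2$.

For the other two cases, take $C=\xi_4$ and

$$
\xi_1'=1,\qquad\xi_2'=2\xi_1,\qquad\xi_3'=\xi_1v,\qquad\xi_4'=\xi_3+(\xi_2-\xi_1)v,\qquad\xi(0)=0,
$$

with $v$ specified below. For every function $v$,

$$
\xi_4(1)=\int_0^1\big((1-t)t+t^2-t\big)v\,dt=0 .
$$

By (16) and (17), the final discrete value of $\xi_4$ is

$$
h\sum_k\langle(\mathbf 1-Y_1)Y_1+Y_2-Y_1,\ v_k\rangle=-h^3\sum_k\langle e,v_k\rangle.\tag{18}
$$

*Bilinear control, $\gamma\ge1$.* Put $v=u$. The problem belongs to $\mathcal P(2,1,1)$. Its discrete cost is (18) plus $\frac h2\sum_k\|u_k\|^2$, which is minimized by $u_k=h^2e$. The final error in $\xi_4$ is $-h^4\|e\|^2$.

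*Cubic drift, $\beta\ge3$.* Put $v=\xi_1^2-\xi_2$. The problem belongs to $\mathcal P(2,3,0)$, and $v_k=h^2e$ by (17). The final error in $\xi_4$ is again $-h^4\|e\|^2$. □

*Remark 6.3.* For cubic drift the barrier is caused by the costate condition $\bar c=c$, and it is absent for differential equations alone. To see this, choose for each $n<q$ finitely many points of level at most $n$ whose cubes span the cubic forms in $f_0,\dots,f_n$. Complete them by Lemma 5.2. The argument for (13) gives a strictly lower triangular $A_0$ with $A_0(Uf_1\,Uf_2\,Uf_3)=UJ(f_1f_2f_3)$ for total degree below $q$. By induction over rooted trees and (12), the scheme $(A_0,w)$ has order $q+1$ for every cubic differential equation.

*Proof of Theorem 2.3.* By (15), $A^{p-1}\ne0$, so at least $p$ stages are needed on either class. On $\mathcal P(2,1,0)$ they suffice, by Theorem 2.2 applied to the Taylor polynomial of $e^z$. On $\mathcal P(3,2,0)$ they suffice for $p\le4$ by [7], and for $p=5$ by scheme (a) of Sect. 7.

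Suppose that a scheme with $s=p\ge6$ stages has order $p$ on $\mathcal P(3,2,0)$. By (15), every $a_{i+1,i}$ is nonzero. Thus $e_1=0$ and $e_2=a_{21}^2\ne0$.

If $p\ge7$, Lemma 6.1 with $\beta=2$ gives $\langle Av,Aw\rangle=\frac1{63}$ for all $v,w\in\{c^2,2Ac\}$. Hence $\|Ae\|^2=0$. This contradicts $(Ae)_3=a_{32}e_2\ne0$.

For $p=6$ we adapt the rank argument behind Butcher's barrier for five stages [3]. Choose $(\kappa_1,\kappa_2,\kappa_3)\ne0$ so that

$$
g=\kappa_1c+\kappa_2c^2+2\kappa_3Ac
$$

vanishes at stages 2 and 3. It also vanishes at stage 1, so $Ag$ vanishes at stages 1 to 4. The vectors $A^*A^*\mathbf 1$ and $(A^*\mathbf 1)(c-c_5\mathbf 1)$ vanish at stages 5 and 6, and are therefore orthogonal to $Ag$. That is,

$$
\langle\mathbf 1,A^3g\rangle=0,\qquad\big\langle\mathbf 1,A\big((c-c_5\mathbf 1)\,Ag\big)\big\rangle=0 .
$$

All trees in these expressions are covered by Lemma 6.1. Write $J(\kappa_1t+(\kappa_2+\kappa_3)t^2)=t^2l(t)$ with $l\in P_1$. We obtain

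$$
\int_0^1(1-t)^2\,t^2l\,dt=0,\qquad\int_0^1(1-t)(t-c_5)\,t^2l\,dt=0 .
$$

By Lemma 6.2, $1-c_5=b_6a_{65}/b_5\ne0$, so $1-t$ and $t-c_5$ span $P_1$. It follows that $\int_0^1(1-t)t^2l^2\,dt=0$, and hence $l=0$. Thus $g=\kappa_2e$ with $\kappa_2\ne0$, which contradicts $g_2=0$. □

## 7. Illustrations

The constructions of Sects. 4 and 5 give no bound on the size of the coefficients. At orders five and six, however, the conditions of Proposition 3.1 have simple rational solutions with abscissae in $[0,1]$:

$$
\text{(a)}\quad A=\begin{bmatrix}0&0&0&0&0\\ \frac15&0&0&0&0\\ -\frac14&\frac34&0&0&0\\ \frac{11}{10}&-\frac32&\frac65&0&0\\ -\frac32&\frac{55}{18}&-\frac{10}9&\frac59&0\end{bmatrix},\qquad b=\frac1{108}\begin{bmatrix}9\\25\\40\\25\\9\end{bmatrix},
$$

$$
\text{(b)}\quad A=\begin{bmatrix}0&0&0&0&0&0\\ \frac15&0&0&0&0&0\\ -\frac1{10}&\frac12&0&0&0&0\\ \frac4{15}&-\frac13&\frac23&0&0&0\\ -\frac1{30}&\frac23&-\frac13&\frac12&0&0\\ \frac16&-\frac1{12}&\frac23&-\frac14&\frac12&0\end{bmatrix},\qquad b=\frac1{24}\begin{bmatrix}2\\5\\5\\5\\5\\2\end{bmatrix}.
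$$

Put $Vt=c$ and $Vt^2=w=2Ac$. These vectors are

$$
\begin{aligned}
&\text{(a)}& c&=\tfrac1{10}(0,2,5,8,10),& w&=\tfrac1{10}(0,0,3,6,10),\\
&\text{(b)}& c&=\tfrac15(0,1,2,3,4,5),& w&=\tfrac15(0,0,1,2,3,5).
\end{aligned}
$$

For both schemes, direct substitution gives $A^*\mathbf 1=\mathbf 1-c$, $A^*c=\frac12(\mathbf 1-w)$, and

$$
\langle\mathbf 1,\mathbf 1\rangle=1,\quad\langle\mathbf 1,c\rangle=\tfrac12,\quad\langle c,c\rangle=\langle\mathbf 1,w\rangle=\tfrac13,\quad\langle c,c^2\rangle=\langle c,w\rangle=\tfrac14,\quad\langle c^2,w\rangle=\langle w,w\rangle=\tfrac15 .
$$

Together with the definitions of $c$ and $w$, these are (B), (C) and (D) for $d=3$ and $p=5$. Hence both schemes have order 5 on $\mathcal P(3,2,0)$. Scheme (a) is the five-stage scheme required in Theorem 2.3.

For scheme (b), put $Vt^3=3Aw=\frac15(0,0,0,2,2,5)$. Its inner products with $\mathbf 1$, $c$ and $w$ are $\frac14$, $\frac15$ and $\frac16$. So the conditions also hold for $d=2$ and $p=6$.

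Scheme (b) thus displays all three regimes. Its order is exactly 6 on the linear-quadratic class and exactly 5 on $\mathcal P(3,2,0)$, by Theorem 2.3. On each class of Theorem 2.1(b) its order is exactly 4, by that theorem and Remark 3.2, and the errors computed in Sect. 6 hold with $\|e\|^2=1/750$. In particular, a rate measured on linear-quadratic test problems can exceed the order of the scheme on nonlinear problems. By Theorems 2.1(b) and 2.2, the excess can be arbitrarily large.
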